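\documentclass[leqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,times}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Complexity Classification of Means and Antimeans for Analytic Losses on Kendall Shape Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix the dimension $m$ of the landmarks and a continuous loss function of Kendall's distance, real analytic except possibly at the distances $0$ and $\pi$. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we determine when the sample Fr\'echet function can be minimized or maximized to within $1/q$ in time polynomial in $q$ and in the size of the data, the number of landmarks being part of the input. Constant losses aside, the only such cases for planar shapes are the Veronese-Whitney mean and the Veronese-Whitney antimean. For three dimensional shapes there is none. In higher dimensions only the full Procrustes antimean remains, and it is attained at a collinear shape. Spheres and real projective spaces are classified as well.
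\end{abstract}

\section{Introduction}\label{s:1}

In Object Data Analysis, a location parameter is usually the solution of an optimization problem. Given a probability measure $Q$ on a compact metric space $(\mathcal M,\rho)$ and a loss $f$, one follows Fr\'echet (1948)\cite{Fr} and considers
\begin{equation}\label{eq:frechet}
\F_Q(p)=\int_{\mathcal M} f(\rho(x,p))\,Q(dx).
\end{equation}
The minimizers of $\F_Q$ are the {\em $f$-means} of $Q$. The maximizers, introduced for chord distances by Patrangenaru, Yao and Guo (2016)\cite{PYG}, are its {\em $f$-antimeans}. On the space $\Sigma_m^k$ of shapes of $k$ landmarks in $\R^m$ (see Kendall (1984)\cite{Ke}), different losses give intrinsic means, medians, Procrustes means and kernel modes (see Dryden and Mardia (2016)\cite{DM}).

For planar shapes, the chord distance of the Veronese-Whitney (VW) embedding turns \eqref{eq:frechet} into a Hermitian form. The VW mean is then a top eigenvector (see Kent (1994)\cite{Kent}, Bhattacharya and Patrangenaru (2003)\cite{BP}), and the VW antimean is a bottom eigenvector (see Wang and Patrangenaru (2018)\cite{WP}). The latter authors recommend chord distances over geodesic ones, and Bhattacharya et al.\ (2012)\cite{BELPC} report much shorter computing times for them. For three dimensional shapes one relies on iterative schemes such as that of Gower (1975)\cite{Go}. It is natural to ask whether efficient global methods for other losses and other dimensions are waiting to be found, or whether the two parameters studied in \cite{WP} are exceptions.

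Hardness results are known for particular losses. Maximizing $\sum_i|\langle x_i,v\rangle|$ over unit vectors is NP-hard, over the reals (see McCoy and Tropp (2011)\cite{MT}) and over the complex numbers (see Tsagkarakis et al.\ (2018)\cite{TMSP}); the complex problem is that of the planar partial Procrustes mean. Fourth powers are treated by Barak et al.\ (2012)\cite{Ba}. Procrustes matching by orthogonal matrices, without scaling, is related to the maximum cut problem in Bandeira et al.\ (2016)\cite{BKS}. Recently Mixon, Needham and Willey (2026)\cite{MNW} showed that Fr\'echet means in the orbit space $\R^d/\pm$ are NP-hard to compute. Each of these arguments uses the algebraic form of its loss.

In this paper we answer the question for every $m$ and every analytic loss of Kendall's distance, in the sense of Definition \ref{d:loss}. The loss and $m$ are fixed, $k$ grows, and the accuracy is inverse polynomial. We assume $\mathrm{NP}\neq\mathrm{RP}$, that is, that satisfiability has no randomized polynomial time algorithm. In this setting, {\bf the VW mean and the VW antimean are the only nontrivial location parameters of planar shapes that can be computed in polynomial time, and in three dimensions there is no such parameter}.

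In Section \ref{s:2} we state the classification and treat the tractable cases. In Section \ref{s:3} we prove hardness in all other cases. The main device is a small perturbation of the uniform distribution whose Fr\'echet function is a prescribed quartic form. A second construction handles the full Procrustes loss when $m\ge3$. In Section \ref{s:4} we show that, for the other planar losses, small confidence balls cannot be computed efficiently even if the mean is unique and well separated. We also show that, for strictly increasing losses and $m\ge2$, the hard antimeans stay hard for arbitrarily concentrated data.

\section{Means and antimeans on $\Sigma_m^k$}\label{s:2}

After location is removed by a Helmert sub-matrix, a {\em configuration} is a nonzero real $(k-1)\times m$ matrix $X$. It is a {\em preshape} if its Frobenius norm $\|X\|$ is $1$. Its shape $[X]$ is its class under positive scalings and right multiplication by $SO(m)$. For preshapes, Kendall's distance is given by
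\begin{equation}\label{eq:dist}
\cos\rho([X],[Y])=s(X^TY),\qquad s(M)=\max_{R\in SO(m)}\Tr(RM).
\end{equation}
The function $s(X^TY)$ is $1$-Lipschitz in each preshape. For $m=1$ the shape space is the sphere $S^{k-2}$. For $m\ge2$ we have $\rho\le\pi/2$ and
\begin{equation}\label{eq:svd}
s(M)=\sigma_1+\dots+\sigma_m,\qquad \sigma_1\ge\dots\ge\sigma_{m-1}\ge|\sigma_m|,
\end{equation}
where $M=U\diag(\sigma_1,\dots,\sigma_m)U'$ with $U,U'\in SO(m)$ (see \cite{DM}).

For $m=2$, preshapes are unit vectors in $\mathbb C^{k-1}$, the shape space is $\mathbb CP^{k-2}$, and $\cos\rho([z],[v])=|z^*v|$. The VW embedding $j([z])=zz^*$ satisfies $\|j([z])-j([v])\|^2=2\sin^2\rho$. We also consider the axial space $\R P^{N-1}$, where $\cos\rho([x],[v])=|x^Tv|$ and $N$ plays the role of $k-1$.

\begin{definition}\label{d:loss}
For $m\ge2$, and on $\R P^{N-1}$, an {\em analytic loss} is a continuous function $f:[0,\pi/2]\to\R$ that is real analytic at every point of $(0,\pi/2]$. For $m=1$ it is a continuous function on $[0,\pi]$ that is real analytic on $(0,\pi)$. We write $g(s)=f(\arccos s)$.
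\end{definition}

No monotonicity is required, so it suffices to discuss means: the $f$-antimeans are the $(-f)$-means. Let $\F_n$ be the Fr\'echet function of the empirical distribution of $n$ shapes. An {\em $\eta$-minimizer} of a function is a point at which it exceeds its minimum by at most $\eta$.

\begin{definition}\label{d:tract}
For fixed $m$ and $f$, the $f$-mean is {\em tractable} if there is a randomized algorithm with the following property. Given $k$, configurations $X_1,\dots,X_n$ with rational entries, and an integer $q\ge1$, it runs in time polynomial in $q$ and in the length of the input, and with probability at least $2/3$ it returns a configuration whose shape is a $1/q$-minimizer of $\F_n$.
\end{definition}

\begin{theorem}\label{th:main}
Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $f$ be an analytic loss. The $f$-mean on the spaces $\Sigma_m^k$ is tractable if and only if one of the following holds, with real constants $a,b,c$:
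\begin{itemize}
\item[(i)] $m=1$ and $f(\rho)=a+b\cos\rho+c\cos^2\rho$;
\item[(ii)] $m=2$ and $f(\rho)=a+b\sin^2\rho$;
\item[(iii)] $m=3$ and $f$ is constant;
\item[(iv)] $m\ge4$ and $f(\rho)=a+b\sin^2\rho$ with $b\le0$.
\end{itemize}
On the spaces $\R P^{N-1}$ it is tractable if and only if $f(\rho)=a+b\sin^2\rho$.
\end{theorem}

\subsection{Examples}

In (ii), $b>0$ gives the VW mean and $b<0$ gives the VW antimean. Under the assumption of the theorem, the following are not tractable:
\begin{itemize}
\item the intrinsic mean, antimean and median ($f=\rho^2,-\rho^2,\rho$), on each of these families of spaces;
\item the extrinsic means and antimeans of the higher Veronese embeddings $[z]\mapsto(zz^*)^{\otimes l}$, $l\ge2$, of $\mathbb CP^{k-2}$, for which $f=\pm2(1-\cos^{2l}\rho)$;
\item the full Procrustes mean ($f=\sin^2\rho$), for every $m\ge3$.
\end{itemize}
These are worst case statements. The theorem does not cover losses that change with $k$. Nor does it cover criteria that are not functions of $\rho$, such as the Schoenberg chord distance between reflection shapes in Bandulasiri et al.\ (2009)\cite{BBP}.

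\subsection{The tractable cases}

{\bf Proof of sufficiency in Theorem \ref{th:main}.} Constant losses are trivial. In case (i), $\F_n$ is a quadratic function on a sphere, which can be minimized to within $1/q$ in polynomial time (see Ye (1992)\cite{Ye}). In case (ii), and on $\R P^{N-1}$, it is a constant plus a Hermitian form, so an approximate extreme eigenvector suffices.

In case (iv) we have to minimize $n^{-1}\sum_i s(X_i^TY)^2$, where the $X_i$ are preshapes. For $i<j<m$ we have $\sigma_i\sigma_j\ge|\sigma_m|(\sigma_i+\sigma_j)/2$ in \eqref{eq:svd}. As $m\ge4$, this gives
$$
\sum_{i<j<m}\sigma_i\sigma_j\ge\frac{m-2}{2}|\sigma_m|\sum_{i<m}\sigma_i\ge|\sigma_m|\sum_{i<m}\sigma_i .
$$
Hence $s(M)^2\ge\|M\|^2$, with equality if $M$ has rank at most one. Put $K=n^{-1}\sum_iX_iX_i^T$. Then
$$
n^{-1}\sum_i s(X_i^TY)^2\ge\Tr(Y^TKY)\ge\lambda_{\min}(K).
$$
Equality holds at the collinear preshape $Y=ye_1^T$, where $y$ is a unit bottom eigenvector of $K$. \qed

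\section{Fr\'echet functions that encode satisfiability}\label{s:3}

In this section we prove necessity in Theorem \ref{th:main}. The size of a satisfiability instance is measured by an integer $L$, always taken sufficiently large. The positive constants $c,C$ may change from line to line, and depend only on $m$ and $f$.

\subsection{Sign systems and a quartic form}

A {\em sign system} is an integer matrix $A$ with $L$ columns and at most $L$ rows, such that $\sum_i|A_{li}|\le8$ for every row $l$. A {\em solution} is a vector $\eps\in\{-1,1\}^L$ with $A\eps=0$.

Every 3-CNF formula gives a sign system. Use a reference sign $\eps_1$, one sign for each variable, and two new signs $\eps',\eps''$ for each clause. If the literals of the clause are $l_1,l_2,l_3$, each equal to plus or minus the sign of a variable, impose
$$
l_1+l_2+l_3=\eps'+2\eps''+2\eps_1 .
$$
When $\eps_1=1$, the right side takes each of the values $-1,1,3,5$ once. Therefore the pairs $\pm\eps$ of solutions correspond bijectively to the satisfying assignments, and deciding solvability is NP-hard. We can increase $L$ at will by adding {\em copies}, that is, new signs required to equal old ones.

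Fix $r\ge1$ and put $d=rL$. For $y=(y_1,\dots,y_L)\in(\R^r)^L=\R^d$, define
\begin{equation}\label{eq:psi}
\psi(y)=\sum_{i}\|y_i-y_1\|^2\|y_i+y_1\|^2+\|y\|^2\sum_l\Big\|\sum_iA_{li}y_i\Big\|^2 .
\end{equation}
This quartic form is nonnegative. For every solution $\eps$, it vanishes on the $r$-dimensional subspace
$$V_\eps=\{(\eps_1u,\dots,\eps_Lu):u\in\R^r\}.$$
Put $\tau=(64L)^{-2}$, and call $y$ a {\em witness} if $\psi(y)<\tau\|y\|^4$. For rational $y$ this can be checked in polynomial time.

\begin{proposition}\label{p:witness}
If $y$ is a witness of norm $1$, there is a solution $\eps$ with $\dist(y,V_\eps)^2\le4L\psi(y)$.
\end{proposition}

{\bf Proof.} Choose signs with $\eps_1=1$ and $\eps_i\langle y_i,y_1\rangle\ge0$. Put $d_i=\|y_i-\eps_iy_1\|$ and $D^2=\sum_i d_i^2$. Since $\|y_i+\eps_iy_1\|\ge\max(d_i,\|y_1\|)$, we have
$$\psi(y)\ge D^4/L,\qquad \psi(y)\ge D^2\|y_1\|^2.$$
The first inequality gives $D<1/2$, so $\sqrt L\|y_1\|\ge1-D\ge1/2$. The second then gives $D^2\le4L\psi(y)<1/(1024L)$. If $(A\eps)_l\ne0$ for some $l$, then
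$$\Big\|\sum_iA_{li}y_i\Big\|\ge\|y_1\|-8D\ge\frac1{4\sqrt L},$$
contradicting $\psi(y)<\tau$. So $\eps$ is a solution, and $\dist(y,V_\eps)\le D$. \qed

Consequently, to conclude that $\mathrm{NP}=\mathrm{RP}$ it is enough to find a witness for every solvable system, in polynomial time and with probability at least $1/2$.

\subsection{Distributions with a prescribed Fr\'echet function}

Write $\psi=\psi_0\|y\|^4+\|y\|^2H_1+H_2$, where $\psi_0$ is a constant and $H_l$ is a harmonic form of degree $2l$. These are obtained from
$$\Delta\psi=4(d+2)\psi_0\|y\|^2+(2d+8)H_1,\qquad\Delta^2\psi=8d(d+2)\psi_0 .$$
Their coefficients are thus rational, computable in polynomial time, and bounded by $L^C$. For a subspace $V$, let $\Pi_V$ be the orthogonal projection on $V$, and let $\bar\psi(V)$ be the average of $\psi$ over the unit sphere of $V$. Expectations in $x$ refer to the uniform distribution on $S^{d-1}$.

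\begin{proposition}\label{p:prescribe}
Fix $r$. Let $g$ be continuous on $[0,1]$ and analytic at $0$, and assume that near $0$ it is not of the form $a+bs^2$. There are numbers $\theta_1,\theta_2\in[-1,1]$ and $\gamma\ge L^{-C}$, depending on $A$ only through $L$, such that $h=\theta_1H_1+\theta_2H_2$ satisfies $|h|\le1/2$ on $S^{d-1}$ and
\begin{equation}\label{eq:prescribe}
\E\big[g(\|\Pi_Vx\|)\,h(x)\big]=\gamma\,(\bar\psi(V)-\psi_0)
\end{equation}
for every $r$-dimensional subspace $V$ of $\R^d$.
\end{proposition}

{\bf Proof.} The first step is the classical Funk-Hecke argument (see Groemer (1996)\cite{Gr}), with a subspace in place of an axis. The variable $T=\|\Pi_Vx\|^2$ has a density proportional to $w(t)=t^{\alpha-1}(1-t)^{\beta-1}$, where $\alpha=r/2$ and $\beta=(d-r)/2$.

Average $H_l$ over $O(V)\times O(V^\perp)$. The result is a harmonic form of degree $2l$. On the sphere it is a polynomial in $T$ of degree at most $l$, orthogonal to all polynomials in $T$ of degree less than $l$. At $T=1$ it equals $\bar H_l(V)$. It is therefore $\bar H_l(V)J_l(T)$, where $J_l$ is the Jacobi polynomial with $J_l(1)=1$. By Rodrigues' formula,
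$$
J_l(t)=\frac{(-1)^l}{(\beta)_l\,w(t)}\,\frac{d^l}{dt^l}\big[t^l(1-t)^lw(t)\big],\qquad(\beta)_1=\beta,\quad(\beta)_2=\beta(\beta+1).
$$
With $\phi(t)=g(\sqrt t)$, we obtain
$$\E[\phi(T)H_l(x)]=\mu_l\bar H_l(V),\qquad\mu_l=\E[\phi(T)J_l(T)].$$

Next we show that $|\mu_1|,|\mu_2|\ge L^{-C}$. Near $0$ we have $\phi(t)=\sum_jc_jt^{j/2}$, with $c_j\ne0$ for some $j\notin\{0,2\}$. Hence there are $t_0>0$ and $\kappa\ge0$ such that $\phi'$ and $\phi''$ have constant signs on $(0,t_0]$, and absolute values at least $ct^\kappa$ there. Let $\tilde\phi$ equal $\phi$ on $[0,t_0]$, and equal the second order Taylor polynomial of $\phi$ at $t_0$ on $[t_0,1]$.

Since $P(T>t_0)\le e^{-cL}$ and $|J_l|\le L^C$, replacing $\phi$ by $\tilde\phi$ changes $\mu_l$ by $O(e^{-cL})$. Integrate by parts $l$ times. The boundary terms vanish because $\tilde\phi$ is bounded and $\tilde\phi'(t)=O(t^{-1/2})$. Thus
$$
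\mu_l=\frac1{(\beta)_l}\,\E\big[\phi^{(l)}(T)\,T^l(1-T)^l\,1_{\{T\le t_0\}}\big]+O(e^{-cL}).
$$
The integrand has constant sign. Also $P(1/d\le T\le2/d)\ge c$, because $dT$ converges in distribution to $\chi^2_r$. This proves the lower bound.

Finally, take for $\gamma$ a sufficiently large negative power of $L$, and put $\theta_l=\gamma/\mu_l$. Then \eqref{eq:prescribe} follows from $\bar\psi-\psi_0=\bar H_1+\bar H_2$. \qed

We now pass from distributions to data. The numbers $\theta_l$ depend on $f$, and we do not assume that they are computable.

\begin{proposition}\label{p:sample}
Let $x\mapsto X(x)$ place the coordinates of $x\in S^{d-1}$ in specified entries of a configuration whose other entries are zero, where $d\ge L$ and $k\le L^C$. Let $Q$ be the law of $[X(x)]$ when $x$ has density $1+h$, with $|h|\le1/2$. Let $\eta$ be any fixed negative power of $L$.

$(a)$ There is an exponent $C'$ such that an i.i.d.\ sample of size $n\ge L^{C'}$ satisfies $\sup|\F_n-\F_Q|\le\eta$ with probability at least $0.99$, even if each preshape is perturbed by at most $L^{-C'}$.

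$(b)$ Assume that $h=\theta_1H_1+\theta_2H_2$, where $H_1,H_2$ are given harmonic forms of degrees between $1$ and $4$, with rational coefficients bounded by $L^C$, and $\theta_1,\theta_2\in[-1,1]$ are unknown. If the $f$-mean is tractable, one can produce in randomized polynomial time a list of configurations that contains an $\eta$-minimizer of $\F_Q$ with probability at least $1/2$.
\end{proposition}

{\bf Proof.} (a). For a preshape $Y$, the linear map $x\mapsto X(x)^TY$ has rank at most $m^2$ and norm at most $1$. Also $|s(M)|\le\sqrt m\|M\|$. So the $Q$-probability that $|\cos\rho(\cdot,[Y])|>1/2$ is at most $e^{-cL}$, uniformly in $Y$. The same holds on $\R P^{N-1}$.

The function $g$ is bounded, and it is Lipschitz for $|s|\le3/4$. Choose Lipschitz functions $g_-\le g\le g_+$ that agree with $g$ for $|s|\le1/2$. Their population Fr\'echet functions differ from $\F_Q$ by $O(e^{-cL})$. Apply Hoeffding's inequality to $g_-$ and $g_+$ at the points of a $c\eta$-net of the preshape sphere, which has at most $(C/\eta)^{mk}$ points. If $n\ge Ck\eta^{-2}\log(1/\eta)$, then with probability at least $0.99$ both sample Fr\'echet functions are uniformly within $\eta/3$ of their expectations. Perturbing the data by $c\eta$ changes them by at most $\eta/3$. As $\F_n$ lies between them, (a) follows.

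(b). Take $n$ as in (a) for the accuracy $\eta/3$. Run through all pairs $(\theta_1',\theta_2')$ in a grid of mesh $L^{-C}/n$ in $[-1,1]^2$; there are polynomially many. For each pair, put $h'=\theta_1'H_1+\theta_2'H_2$ and draw $n$ points by rejection sampling. A proposal is a normalized Gaussian vector $x$, accepted with probability $(1+h'(x))/2$, truncated to $[0,1]$. Abandon the pair if $100n$ proposals do not suffice. Round the data, run the algorithm of Definition \ref{d:tract} with $q=\lceil 3/\eta\rceil$, and add its output to the list.

For the grid point nearest to $(\theta_1,\theta_2)$ we have $n\sup|h-h'|\le0.01$. Working with polynomially many binary digits, we therefore obtain rounded data whose law is within $0.02$, in total variation, of that of a rounded sample from $Q$. By (a), the output is an $\eta$-minimizer of $\F_Q$ with probability at least $2/3-0.03$. \qed

\subsection{Hardness in $\R P^{N-1}$ and $\mathbb CP^{k-2}$}\label{sc:proj}

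Assume that $f$ is not of the form $a+b\sin^2\rho$. By analytic continuation, $g$ satisfies the hypothesis of Proposition \ref{p:prescribe}.

In the axial case take $r=1$ and $N=L$. In the planar case take $r=2$ and $k=L+1$, and identify $(\R^2)^L$ with $\mathbb C^L$. For a unit vector $v$ we have $\cos\rho([x],[v])=\|\Pi_Vx\|$, where $V=\R v$, respectively $V=\mathbb Cv$. The form $\psi$ is constant on the unit sphere of $V$, since \eqref{eq:psi} is unchanged when one orthogonal matrix is applied to all the $y_i$.

Let $Q$ be the law of $[x]$ when $x$ has density $1+h$. Then \eqref{eq:prescribe} becomes the exact identity
\begin{equation}\label{eq:exact}
\F_Q([v])=\text{const}+\gamma\,\psi(v),\qquad\|v\|=1.
\end{equation}
If the system is solvable, then $\min\psi=0$, and every $\gamma\tau/2$-minimizer of $\F_Q$ is a witness. By Proposition \ref{p:sample}(b), tractability would imply $\mathrm{NP}=\mathrm{RP}$. \qed

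\subsection{Hardness on spheres}

Let $m=1$, and assume that $g$ is not a polynomial of degree at most $2$. Let $g_e$ and $g_o$ be its even and odd parts.

If $g_e$ is not of the form $a+bs^2$, apply Proposition \ref{p:prescribe} to $g_e$ with $r=1$. The density $1+h$ is even, so $g_o$ contributes nothing. Thus \eqref{eq:exact} holds again, and we conclude as before.

Otherwise $g_o'''$ is not identically zero. We pass from a quartic to a cubic form by a device of Nesterov (2003)\cite{Ne}. For $r=1$ we have $\psi(y)=\|\Lambda(yy^T)\|^2$, where $\Lambda$ is the linear map
$$\Lambda(S)=\big((S_{ii}-S_{11})_i,\;AS\big),\qquad S\in\R^{L\times L}.$$
Let $\Pi$ be the orthogonal projection on $\ker\Lambda$. On the unit sphere of $\R^L\times\R^{L\times L}=\R^d$, where now $d=L+L^2$, consider
$$\chi(y,z)=-\langle z,\Pi(yy^T)\rangle .$$
On this sphere $\chi$ is a sum of harmonic forms of degrees $1$ and $3$, whose coefficients are rational, computable in polynomial time, and bounded by $L^C$.

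The Funk-Hecke and Rodrigues formulas (see \cite{Gr}) state that, for a smooth function $G$ on $[-1,1]$ and a harmonic form $H$ of degree $l$,
$$
\E[G(\langle x,v\rangle)H(x)]=\frac{\E[G^{(l)}(x_1)(1-x_1^2)^l]}{(d-1)(d+1)\cdots(d+2l-3)}\,H(v),\qquad\|v\|=1.
$$
For continuous $G$ the left side is still a multiple of $H(v)$, and changing $G$ outside a fixed neighborhood of $0$ changes the multiplier by $O(e^{-cd})$.

The functions $g_o'$ and $g_o'''$ are even, analytic and not identically zero. Each has constant sign, and absolute value at least $c|s|^\kappa$, on a punctured neighborhood of $0$. As in Proposition \ref{p:prescribe}, the multipliers of $g_o$ for $l=1,3$ are therefore at least $L^{-C}$ in absolute value. Dividing the two harmonic parts of $\chi$ by these multipliers and rescaling, we get an odd $h$ with $|h|\le1/2$ for which
$$\F_Q=\text{const}+\gamma\chi,\qquad\gamma\ge L^{-C}.$$

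Put $c_0=\max\|z\|\|y\|^2=2/(3\sqrt3)$ and $u=y/\|y\|$. Then $\chi(y,z)\ge-c_0\|\Pi(uu^T)\|$, and $\min\chi=-c_0$ if the system is solvable. If $\chi(y,z)\le-c_0(1-\eta)$ with $\eta<1$, then $y\neq0$ and
$$\psi(u)\le\|\Lambda\|^2\big(1-\|\Pi(uu^T)\|^2\big)\le L^C\eta .$$
For a suitable negative power $\eta$ of $L$, the vector $y$ is a witness. Proposition \ref{p:sample}(b) completes the proof. \qed

\subsection{Hardness in $\Sigma_m^k$, $m\ge3$, for losses other than the full Procrustes loss}

Assume that $m\ge3$ and that $g$ is not of the form $a+bs^2$. The shape space is no longer homogeneous, so we must first control the singular values of a minimizer.

Let $\tilde\phi$ be as in the proof of Proposition \ref{p:prescribe}. It is H\"older continuous of order $1/2$, and on $(0,1]$ its second derivative has constant sign and absolute value at least $ct^\kappa$. Put $r=m$ if $\tilde\phi$ is convex, and $r=1$ if it is concave. Take $d=rL$ and $k=d+1$.

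We use the collinear preshapes $X(x)=xe_1^T$. By \eqref{eq:svd},
$$\cos^2\rho([X(x)],[Y])=x^TPx,\qquad P=YY^T.$$
Here $P$ ranges over the positive semidefinite matrices of trace $1$ and rank at most $m$. Let $h$ and $\gamma$ be given by Proposition \ref{p:prescribe} for the function $s\mapsto g(s/\sqrt r)$. Let $Q$ correspond to the density $1+\delta h$, where $\delta$ is a negative power of $L$ to be chosen. Uniformly in $Y$,
\begin{equation}\label{eq:BG}
\F_Q([Y])=B(P)+\delta G(P)+O(e^{-cL}),
\end{equation}
where $B(P)=\E\tilde\phi(x^TPx)$ and $G(P)=\E[\tilde\phi(x^TPx)h(x)]$. We have $|G|\le C$, and
\begin{equation}\label{eq:G}
\begin{aligned}
|G(P)-G(P')|&\le C\|P-P'\|^{1/2},\\
G(\Pi_V/r)&=\gamma(\bar\psi(V)-\psi_0)+O(e^{-cL})\qquad(\dim V=r).
\end{aligned}
\end{equation}

Let $\lambda_1\ge\dots\ge\lambda_m$ be the leading eigenvalues of $P$. Let $V$ be spanned by orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$, and put $P^*=\Pi_V/r$. The number $B^*=B(P^*)$ does not depend on $V$. We claim that
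\begin{equation}\label{eq:pin}
B(P)\ge B^*+\tfrac12\omega\|P-P^*\|^2,\qquad\text{for some }\omega\ge L^{-C}.
\end{equation}

Indeed, $B(P)=b(\lambda)$, where $b(\lambda)=\E\tilde\phi(\sum_{i\le m}\lambda_ix_i^2)$ is a symmetric function on the simplex. For every $x$, the integrand is convex in $\lambda$ if $r=m$, and concave if $r=1$. Let $\mathcal E$ be the event that $1/d\le x_i^2\le2/d$ for all $i\le m$. On $\mathcal E$, the second derivative of the integrand in a direction $\xi$ has absolute value at least $cd^{-\kappa}(\sum_i\xi_ix_i^2)^2$. Since $\sqrt d\,(x_1,\dots,x_m)$ converges in distribution to a standard Gaussian vector,
$$\E\Big[\Big(\sum_i\xi_ix_i^2\Big)^21_{\mathcal E}\Big]\ge cd^{-2}\|\xi\|^2 .$$
Take $\omega=cd^{-\kappa-2}$. If $r=m$, the function $b(\lambda)-\omega\|\lambda\|^2$ is convex and symmetric, so it is minimal at the barycenter. Hence
$$B(P)-B^*\ge\omega(\|\lambda\|^2-1/m)=\omega\|P-P^*\|^2.$$
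If $r=1$, the function $b(\lambda)+\omega\|\lambda\|^2$ is concave and symmetric, so it is minimal at the vertices. Hence
$$B(P)-B^*\ge\omega(1-\|\lambda\|^2)\ge\omega(1-\lambda_1)\ge\tfrac12\omega\|P-P^*\|^2.$$
This proves \eqref{eq:pin}.

Suppose that the system has a solution $\eps$, and that $Y$ is a $\delta^2$-minimizer of $\F_Q$. Compare $P$ with $\Pi_{V_\eps}/r$. By \eqref{eq:BG} and \eqref{eq:pin},
$$
\tfrac12\omega\|P-P^*\|^2+\delta\big(G(P)-G(\Pi_{V_\eps}/r)\big)\le2\delta^2 .
$$
Since $G$ is bounded, $\|P-P^*\|\le L^C\delta^{1/2}$. Then \eqref{eq:G} and $\bar\psi(V_\eps)=0$ give $\bar\psi(V)\le L^C\delta^{1/4}$. All norms on quartic forms in $r$ variables are equivalent, and $\psi\ge0$. So $\psi\le L^C\delta^{1/4}$ on the whole unit sphere of $V$.

Let $y$ be a longest column of $Y$. Then $\|y\|^2\ge1/m$, and
$$\dist(y,V)^2\le\sum_{i>r}\lambda_i\le m\|P-P^*\|.$$
As $\psi$ is $L^C$-Lipschitz on the sphere, $\psi(y/\|y\|)\le L^C\delta^{1/4}$. This exponent $C$ does not depend on $\delta$. We choose $\delta$ so that the right side is less than $\tau$. Then $y$ is a witness, and Proposition \ref{p:sample}(b) applies. \qed

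\subsection{Hardness of full Procrustes means and antimeans}

Two cases remain: maximizing $\int\cos^2\rho\,dQ$ for $m\ge3$, and minimizing it for $m=3$. Both are governed by the cone
$$\mathcal K=\{tR:\ t\ge0,\ R\in SO(m)\}.$$
For $m=2$ this cone is a linear space, a copy of $\mathbb C$, which accounts for the eigenvector formulas. For $m\ge3$, linear constraints on its elements can force a binary choice.

By \eqref{eq:dist},
\begin{equation}\label{eq:upper}
m\|M\|^2-s(M)^2=m\dist(M,\mathcal K)^2 .
\end{equation}
For $m=3$ we also have
\begin{equation}\label{eq:lower}
s(M)^2-\tfrac13\|M\|^2\ge\tfrac23\dist(-M,\mathcal K)^2,
\end{equation}
and both sides vanish if $-M\in\mathcal K$. To see this, put $a=\sigma_1-\sigma_2\ge0$ and $b=\sigma_2+\sigma_3\ge0$. Then $s(M)^2=(\sigma_1+b)^2\ge\sigma_1^2+b^2$, and
$$\sigma_1^2-\tfrac13\|M\|^2\ge\tfrac23(\sigma_1^2-\sigma_2^2)\ge\tfrac23a^2 .$$
The squared distance from $\diag(\sigma_1,\sigma_2,\sigma_3)$ to $\sigma_2\diag(1,1,-1)\in-\mathcal K$ is $a^2+b^2$, so \eqref{eq:lower} follows.

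Given a sign system, consider the tuples $(M_0,M_1,M_1',\dots,M_L,M_L')$ of $m\times m$ matrices that satisfy the following linear conditions:
\begin{itemize}
\item[(C1)] the last $m-2$ rows of each $M_i$ equal those of $M_0$;
\item[(C2)] $M_i+M_i'=\diag(1,1,2,\dots,2)\,M_0$ for $i=1,\dots,L$;
\item[(C3)] $\sum_iA_{li}(M_i-M_i')=0$ for every row $l$ of $A$.
\end{itemize}
We index the $2L+1$ matrices by $\nu$, and normalize by $\sum_\nu\|M_\nu\|^2=1$.

\begin{proposition}\label{p:cone}
If the system is solvable, there is such a tuple with all its matrices in $\mathcal K$. If it is not, every such tuple satisfies $\sum_\nu\dist(M_\nu,\mathcal K)^2\ge c/L$.
\end{proposition}

{\bf Proof.} Let $R_t$ be the rotation by the angle $t$ in the first two coordinates, and let $J$ be its derivative at $t=0$. Then $R_{\pi/3}-R_{-\pi/3}=\sqrt3J$. If $\eps$ is a solution, take $M_0=I$, $M_i=R_{\eps_i\pi/3}$ and $M_i'=R_{-\eps_i\pi/3}$, and normalize.

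For the second assertion, note that by (C1) and (C2) all the matrices share their last $m-2\ge1$ rows. Consider first a single triple $(M_0,M,M')$ that satisfies (C1) and (C2), and whose common last row has norm $1$. If the three matrices lie in $\mathcal K$, they are rotations. By (C1), $M=R_tM_0$ and $M'=R_{t'}M_0$, and (C2) reads $e^{it}+e^{it'}=1$. Hence $M-M'=\pm\sqrt3JM_0$, where $\|JM_0\|=\sqrt2$.

Triples within distance $1$ of $\mathcal K$, with a last row of norm $1$, form a compact set. So there is $\eta_0>0$, depending only on $m$, such that every triple as above whose matrices are within $\eta_0$ of $\mathcal K$ satisfies
\begin{equation}\label{eq:round}
\|JM_0\|\ge1,\qquad\|M-M'-\eps\sqrt3JM_0\|\le1/10\quad\text{for some }\eps\in\{-1,1\}.
\end{equation}

Now take a normalized tuple. Let $\sigma$ be the norm of its common last row, and let $\eta^2=\sum_\nu\dist(M_\nu,\mathcal K)^2$. We have $\|M_\nu\|\le C(\sigma+\dist(M_\nu,\mathcal K))$, and therefore $1\le C(L\sigma^2+\eta^2)$. If $\eta^2<c/L$ with $c$ small enough, this implies $\sigma>0$ and $\eta\le\eta_0\sigma$. After division by $\sigma$, \eqref{eq:round} provides a sign $\eps_i$ for each $i$. By (C3), $\sqrt3\,|(A\eps)_l|\le8/10$ for every $l$. These numbers $(A\eps)_l$ are integers, so $\eps$ is a solution. \qed

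It remains to express the tuples in terms of shapes. Stack the matrices $M_\nu$ vertically. Conditions (C1)--(C3) say that each column of the stack lies in one fixed subspace $W$ of $\R^{m(2L+1)}$. Its dimension $d$ is at least $m$, since $M_0$ may be arbitrary when $M_i=M_i'$ for all $i$. Choose a matrix whose columns form an orthonormal basis of $W$, and write its $m\times d$ blocks as $X_\nu^T$.

Put $k=d+1$. As $Y$ ranges over the preshapes, $M_\nu=X_\nu^TY$ ranges over all normalized tuples. Since $\sum_\nu\|X_\nu\|^2=d$, we may let $Q$ give mass $\|X_\nu\|^2/d$ to $[X_\nu]$. Then
$$
S(Y):=d\int\cos^2\rho(x,[Y])\,Q(dx)=\sum_\nu s(M_\nu)^2 .
$$
By \eqref{eq:upper} and Proposition \ref{p:cone}, $\max S=m$ if the system is solvable, and $\max S\le m-c/L$ otherwise. The set of tuples is invariant under $M_\nu\mapsto-M_\nu$. So for $m=3$, \eqref{eq:lower} gives $\min S=1/3$ if the system is solvable, and $\min S\ge1/3+c/L$ otherwise.

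The function $\cos^2\rho$ is Lipschitz. By rounding the configurations and the masses, we obtain in polynomial time an empirical distribution whose Fr\'echet function is uniformly within $L^{-3}$ of that of $Q$. Compute an $L^{-3}$-optimizer $Y$ for it, and evaluate $S(Y)$ to within $L^{-2}$ using \eqref{eq:svd}. As $d\le CL$, the result decides solvability, and an unsolvable system is never accepted. Thus tractability would imply $\mathrm{NP}=\mathrm{RP}$. This completes the proof of Theorem \ref{th:main}. \qed

\section{Confidence regions and concentrated data}\label{s:4}

Asymptotic confidence regions such as those in \cite{WP} assume that the population parameter is unique. Uniqueness does not remove the computational obstacle. For an exponent $C_0$, let $\mathcal Q_k$ be the class of distributions on $\mathbb CP^{k-2}$ that have a density between $1/2$ and $3/2$ with respect to the uniform distribution, and an $f$-mean $\mu$ such that
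\begin{equation}\label{eq:growth}
\F_Q(p)-\F_Q(\mu)\ge k^{-C_0}\rho(p,\mu)^2\qquad\text{for all }p.
\end{equation}
An algorithm receives each observation as a uniformly rotated preshape, and may read as many of its binary digits as its running time allows.

\begin{theorem}\label{th:conf}
Let $f$ be an analytic loss on planar shapes that is not of the form $a+b\sin^2\rho$. There is $C_0$ such that the following holds for every fixed $r_0\in(0,\pi/4)$.

$(a)$ There is $C_1$ such that, for large $k$, all $Q\in\mathcal Q_k$ and $n\ge k^{C_1}$, the ball of radius $r_0$ around a sample $f$-mean covers $\mu$ with probability at least $0.99$.

$(b)$ Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm that draws i.i.d.\ observations and runs in time polynomial in $k$ returns the center of a ball of radius $r_0$ with coverage at least $2/3$ for all large $k$ and all $Q\in\mathcal Q_k$.

The same statements hold for antimeans, with $-f$ in place of $f$.
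\end{theorem}

{\bf Proof.} (a). Apply Proposition \ref{p:sample}(a) with $L=k-1$ and $\eta\le r_0^2k^{-C_0}/2$, and use \eqref{eq:growth}.

(b). Valiant and Vazirani (1986)\cite{VV} showed that $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial time algorithm finds, with probability at least $1/2$, the satisfying assignment of every 3-CNF formula that has exactly one. So consider a sign system with exactly one pair $\pm\eps$ of solutions, where $\eps_1=1$.

Fix $i$. Add $\ell$ copies of $\eps_1$ and $\ell$ copies of $\eps_i$, where $\ell$ is a constant multiple of $L$ chosen so that
$$\arccos\sqrt{2\ell/(L+2\ell)}<\pi/4-r_0 .$$
Let $Q$ be the distribution of Section \ref{sc:proj} for the enlarged system. By \eqref{eq:exact} and Proposition \ref{p:witness}, its only $f$-mean is $\mu=[(\eps,\mathbf 1_\ell,\eps_i\mathbf 1_\ell)]$, and
$$\F_Q(p)-\F_Q(\mu)\ge\gamma\tau\sin^2\rho(p,\mu).$$
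Hence $Q\in\mathcal Q_k$ for an exponent $C_0$ that depends only on $f$.

The two shapes $[(0,\mathbf 1_\ell,\pm\mathbf 1_\ell)]$ are at distance $\pi/2$ from each other. A point within $r_0$ of $\mu$ is at distance less than $\pi/4$ from the one with sign $\eps_i$. So the center of a covering ball determines $\eps_i$.

Simulate the observations as in Proposition \ref{p:sample}(b), trying each grid point for $(\theta_1,\theta_2)$. These two numbers are the same for all $i$. For the correct grid point, each run returns $\eps_i$ with probability at least $0.6$. A majority vote over $L$ runs for each $i$ then recovers $\eps$ with probability at least $1/2$. We recognize it among the candidates by checking that $A\eps=0$. \qed

Shape data are often concentrated. In a sufficiently small ball of a Riemannian manifold, the intrinsic mean can be found by gradient descent (see Afsari et al.\ (2013)\cite{ATV}). For antimeans, concentration gives no such help.

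\begin{theorem}\label{th:conc}
Assume $\mathrm{NP}\ne\mathrm{RP}$. Let $m\ge2$, and let $f$ be a strictly increasing analytic loss. If $m\ne3$, assume that $f$ is not of the form $a+b\sin^2\rho$. Then for every fixed $r_0>0$, the $f$-antimean is not tractable even for data contained in a ball of radius $r_0$.
\end{theorem}

{\bf Proof.} We may take $r_0<1$. In this proof put $g(s)=-f(\arccos s)$, so that antimeans minimize the average of $g(\cos\rho)$. This function is strictly increasing and analytic at $0$. Hence $g(s)-g(0)\ge cs^\kappa$ on $[0,1]$, for some $\kappa\ge1$.

Let $\sigma=\sin(r_0/2)$. By Theorem \ref{th:main}, the mean for the analytic loss $\rho\mapsto g(\sigma\cos\rho)$ is not tractable. We reduce that problem to the present one. Constants may now depend on $r_0$.

Let $X_1,\dots,X_n$ be preshapes, and let $\F_n$ be their Fr\'echet function for this loss. Add one row, and put
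$$
X_0'=\begin{pmatrix}e_1^T\\0\end{pmatrix},\qquad X_i'=\begin{pmatrix}\sqrt{1-\sigma^2}\,e_1^T\\ \sigma X_i\end{pmatrix}.
$$
Each $[X_i']$ is at distance $r_0/2$ from $[X_0']$. Take as data $X_1',\dots,X_n'$, together with $(\ell-1)n$ copies of $X_0'$, for a large integer $\ell$. For a preshape $Y'$ with first row $y_0$, the function to be minimized is
$$
\Big(1-\frac1\ell\Big)g(\|y_0\|)+\frac1{\ell n}\sum_{i=1}^ng\big(s(X_i'^TY')\big).
$$
Let $Y'$ be an $\ell^{-2}$-minimizer. Comparison with the preshapes whose first row is zero gives
$$
\|y_0\|\le C\ell^{-1/\kappa},\qquad\frac1n\sum_{i=1}^ng\big(s(X_i'^TY')\big)\le\min\F_n+\frac1\ell .
$$

Let $Y$ be the normalized lower block of $Y'$. Then $|s(X_i'^TY')-\sigma s(X_i^TY)|\le2\|y_0\|$. Since $g$ is Lipschitz on $[0,(1+\sigma)/2]$, the preshape $Y$ is a $C\ell^{-1/\kappa}$-minimizer of $\F_n$. Rounding the $X_i'$ to within $1/\ell$ keeps the data in the ball of radius $r_0$, and changes these estimates only by constant factors. Taking $\ell$ polynomial in $q$ yields a $1/q$-minimizer of $\F_n$, which completes the reduction. \qed

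\begin{thebibliography}{99}

\bibitem{ATV} B. Afsari, R. Tron and R. Vidal (2013). On the convergence of gradient descent for finding the Riemannian center of mass. {\em SIAM J. Control Optim.} {\bf 51}, 2230--2260.

\bibitem{BKS} A. S. Bandeira, C. Kennedy and A. Singer (2016). Approximating the little Grothendieck problem over the orthogonal and unitary groups. {\em Math. Program.} {\bf 160}, 433--475.

\bibitem{BBP} A. Bandulasiri, R. N. Bhattacharya and V. Patrangenaru (2009). Nonparametric inference for extrinsic means on size-and-(reflection)-shape manifolds with applications in medical imaging. {\em J. Multivariate Anal.} {\bf 100}, 1867--1882.

\bibitem{Ba} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer and Y. Zhou (2012). Hypercontractivity, sum-of-squares proofs, and their applications. {\em Proc. 44th ACM Symposium on Theory of Computing}, 307--326.

\bibitem{BELPC} R. N. Bhattacharya, L. Ellingson, X. Liu, V. Patrangenaru and M. Crane (2012). Extrinsic analysis on manifolds is computationally faster than intrinsic analysis with applications to quality control by machine vision. {\em Appl. Stoch. Models Bus. Ind.} {\bf 28}, 222--235.

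\bibitem{BP} R. N. Bhattacharya and V. Patrangenaru (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds, I. {\em Ann. Statist.} {\bf 31}, 1--29.

\bibitem{DM} I. L. Dryden and K. V. Mardia (2016). {\em Statistical Shape Analysis, with Applications in R}, second edition. Wiley.

\bibitem{Fr} M. Fr\'echet (1948). Les \'el\'ements al\'eatoires de nature quelconque dans un espace distanci\'e. {\em Ann. Inst. H. Poincar\'e} {\bf 10}, 215--310.

\bibitem{Go} J. C. Gower (1975). Generalized Procrustes analysis. {\em Psychometrika} {\bf 40}, 33--51.

\bibitem{Gr} H. Groemer (1996). {\em Geometric Applications of Fourier Series and Spherical Harmonics}. Cambridge University Press.

\bibitem{Ke} D. G. Kendall (1984). Shape manifolds, Procrustean metrics, and complex projective spaces. {\em Bull. London Math. Soc.} {\bf 16}, 81--121.

\bibitem{Kent} J. T. Kent (1994). The complex Bingham distribution and shape analysis. {\em J. Roy. Statist. Soc. Ser. B} {\bf 56}, 285--299.

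\bibitem{MT} M. McCoy and J. A. Tropp (2011). Two proposals for robust PCA using semidefinite programming. {\em Electron. J. Stat.} {\bf 5}, 1123--1160.

\bibitem{MNW} D. G. Mixon, T. Needham and N. Willey (2026). Certifiably correct Fr\'echet means in orbit spaces. arXiv:2610.24191.

\bibitem{Ne} Yu. Nesterov (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.

\bibitem{PYG} V. Patrangenaru, K. D. Yao and R. Guo (2016). Extrinsic means and antimeans. In {\em Nonparametric Statistics}, Springer, 161--178.

\bibitem{TMSP} N. Tsagkarakis, P. P. Markopoulos, G. Sklivanitis and D. A. Pados (2018). L1-norm principal-component analysis of complex data. {\em IEEE Trans. Signal Process.} {\bf 66}, 3256--3267.

\bibitem{VV} L. G. Valiant and V. V. Vazirani (1986). NP is as easy as detecting unique solutions. {\em Theoret. Comput. Sci.} {\bf 47}, 85--93.

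\bibitem{WP} Y. Wang and V. Patrangenaru (2018). Nonparametric confidence regions for Veronese-Whitney means and antimeans on planar Kendall shape spaces. arXiv:1806.08683.

\bibitem{Ye} Y. Ye (1992). A new complexity result on minimization of a quadratic function with a sphere constraint. In {\em Recent Advances in Global Optimization}, Princeton University Press, 19--31.

\end{thebibliography}
\end{document}
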